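\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Transfer regression for completely missing covariates without overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariates that are absent from a large cohort are often recorded only in a study that recruits on the outcome. The source and target populations may then share no outcome value, so that no density ratio exists and the theory of augmented transfer regression does not apply. We show that overlap can be replaced by the condition that the outcome contains an independent Gaussian component. Its variance, the rest of the joint distribution and both selection mechanisms may be unknown. The target regression is then identified. For a bounded target outcome, convex quadratic programming estimates it from $n$ source observations at the rate $n^{-1/2}\exp\{(G+o(1))\log n/\log\log n\}$, where $G$ is an explicit function of the two supports. This is the minimax rate, including the constant $G$. Weighting, regression imputation and their augmented combinations are slower by a power of $n$. The rate $n^{-1/2}$ is restored in an additive model in which either the missing covariate or the error is Gaussian, without knowledge of which.
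\end{abstract}

\section{Introduction}

Biobanks and health surveys cannot record every variable that later analyses will need. Zhao and Wang (2026) studied the case in which covariates $X$ are absent for every member of a target population, while a source population records them together with the outcome $Y$ and the other covariates $Z$. Their sub-population shift assumption makes the law of $X$ given $(Y,Z)$ common to the two populations, and leads to a doubly robust and efficient estimator of the target regression. Zhao and Deng (2026) extended the method to generalised linear models. Both papers require overlap, in the form of a bounded density ratio for $(Y,Z)$.

Recruitment on the outcome can destroy overlap entirely. For example, the second UK Biobank analysis of Zhao and Wang (2026) transfers a polygenic score from participants with body mass index at least 30 to participants with body mass index below 30. Linear imputation came close to the complete-data benchmark, and the authors reported the analysis as an extrapolation outside their theory. Case-only and extreme-phenotype studies have the same structure. Does transfer across disjoint supports have any basis other than a parametric imputation model, and what does it cost?

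Semiparametric theory gives little encouragement. Efficiency bounds for auxiliary data involve the square of the density ratio (Chen et al., 2008), and regular estimation can fail under weak overlap (Khan and Tamer, 2010). The classical remedy for an unobserved range is the selection formula of Pearson and Lawley (Lawley, 1943), which assumes a linear and homoscedastic regression of $X$ on $(Y,Z)$. Exponential tilt models are preserved by outcome-dependent sampling (Rathouz and Gao, 2009; Luo and Tsai, 2012), and Zhang et al.\ (2016) studied the identifiability of additive noise models under such sampling.

A second line of work extrapolates by smoothness. Demanet and Townsend (2019) and Batenkov et al.\ (2019) determined how stably polynomial least squares continues an analytic or entire function. Daskalakis et al.\ (2021) extrapolated truncated densities, and a recent preprint (arXiv:2612.45279) studies minimax risk for treatment effects beyond the region of overlap. Closest in spirit, Eckles et al.\ (2025) used noise of known law in a running variable to weight across a known cut-off. In our problem the selection mechanisms are unknown. The source then reveals only ratios of entire functions, whose poles are unknown, and linear extrapolation is no longer rate optimal.

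This paper makes three contributions.
\begin{enumerate}
\item We show that a Gaussian component in the outcome identifies the target regression without overlap, with no model for the missing covariates and none for selection.
\item We determine the minimax rate, which is $n^{-1/2+o(1)}$, together with the leading constant of the $o(1)$ term. The result includes the cost of a violation of size $\delta$ of the assumptions, which is $\delta^{1-o(1)}$. The optimal estimator is nonlinear, and we prove that every linear estimator loses a power of $n$.
\item We obtain the rate $n^{-1/2}$ in a semiparametric model that contains the additive model with a Gaussian covariate, the additive model with a Gaussian error, and linear inverse regression. The rate is uniform, although the parameters of this model are not always identified.
\end{enumerate}

Section~\ref{sec:method} sets out the models and estimators, and Section~\ref{sec:theory} gives their rates and the lower bounds. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

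\section{Methodology}\label{sec:method}

\subsection{Problem statement}

Write $O=(X^\top,Z^\top,Y)^\top$, where $X\in\R^p$, $Z\in\R^q$ includes the intercept, and $p,q$ are fixed. We observe $n$ independent copies of $O$ from the source law $P_1$ and, independently, $N$ independent copies of $(Y,Z)$ from the target law $P_0$. The parameter $\vartheta_0=(\beta_0^\top,\theta_0^\top)^\top$ solves
\begin{equation}\label{eq:target}
\E_0\{(X^\top,Z^\top)^\top(Y-X^\top\beta-Z^\top\theta)\}=0 .
\end{equation}
The linear model need not be correct. The solution is a function of $\Gamma=\E_0(OO^\top)$.

When the supports are disjoint, equality of conditional laws has content only through a common parent population $Q$. Let $V\in\R^d$ consist of $Y$ and those non-constant covariates in $Z$ that influence selection. We suppose that
\begin{equation}\label{eq:selection}
dP_s=a_s(V)\,dQ,\qquad s=0,1,
\end{equation}
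for unknown functions $a_s\ge0$, which may have disjoint supports. With overlap and $V=(Y,Z)$, this is the sub-population shift assumption. In the body mass index example $V=Y$, and $Z$ is unrestricted. Discrete covariates that influence selection can be handled within each of finitely many strata.

In place of overlap we use the \textbf{Gaussian component assumption}: under $Q$,
\begin{equation}\label{eq:gauss}
O=O^\circ+\xi,\qquad \xi\ \text{centred Gaussian and independent of }O^\circ,\qquad \Sigma:=\Cov(\xi_V)\succ0,
\end{equation}
where $\xi_V$ is the $V$-block of $\xi$. The law of $O^\circ$ and the covariance of $\xi$ are unknown, and the other blocks of $\xi$ may vanish.

For $V=Y$, assumption~\eqref{eq:gauss} holds if the outcome has Gaussian measurement error. It holds if the outcome has an independent Gaussian polygenic background, as in the infinitesimal model of quantitative genetics (Barton et al., 2017). The missing covariate can also supply the component itself. It suffices that $Y=\beta_*X_1+R$ with $\beta_*\ne0$, where $X_1$ is normal and independent of $R$ and of the other covariates.

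\subsection{Identification}

Let $\mu(v)=\E_Q(OO^\top\mid V=v)$. It collects the first- and second-order imputation functions, and $\Gamma=\E_0\{\mu(V)\}$. Under \eqref{eq:gauss}, each entry of $\mu$ is a ratio
\begin{equation}\label{eq:ratio}
H^*(v)/D^*(v)
\end{equation}
of entire functions, where $D^*$ is proportional to the parent density of $V$ (Lemma~\ref{lem:entire}). This uses the fact that \eqref{eq:target} is polynomial in $X$.

\begin{theorem}[Identification]\label{thm:id}
Suppose that \eqref{eq:selection} and \eqref{eq:gauss} hold and that $Q$ has finite second moments. Then the law of the observed data determines $\vartheta_0$ whenever $\vartheta_0$ is well defined.
\end{theorem}

Independent noise of an arbitrary kind is not enough. Let $Y=Y^\circ+\xi$, where $Y^\circ$ has the standard normal density $\phi$ and $\xi$ has density $e^{-|t|}/2$. Let $X=\pm1$ satisfy $\E(X\mid Y^\circ=u)\phi(u)=h(u)-h''(u)$, with $\xi$ independent of $(X,Y^\circ)$, where $h$ is a small smooth bump outside the source support. Then $\E(X\mid Y=y)$ equals $h(y)$ divided by the density of $Y$. The observed law does not depend on $h$, but $\Cov_0(X,Y)$ does.

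\subsection{The proposed ratio imputation method}

Shift and scale the coordinates of $V$ so that the source covers $A=[-1,1]^d$. The denominator $D^*$ cannot be read from the source density of $V$, because $a_1$ is unknown. We therefore fit numerator and denominator together. For an entry $g$ of $OO^\top$, the restriction $\E_1\{gD^*(V)-H^*(V)\mid V\}=0$ is linear in the pair. This linearisation is familiar from rational curve fitting (Levy, 1959).

For $M\ge1$, let $\cE(M)$ be the set of real power series $\sum_\alpha c_\alpha v^\alpha$ with
\[
|c_\alpha|\le M^{|\alpha|+1}|\alpha|^{-|\alpha|/2},\qquad 0^0:=1 .
\]
Put $J=\lceil\log n\rceil$. For vectors indexed by the source observations with $V_i\in A$, write $\|u\|_n^2=n^{-1}\sum_i u_i^2$. Let $\Pi$ be the orthogonal projection of such vectors onto the evaluations of polynomials of total degree at most $J$. For each entry $g$, choose $(\widehat H,\widehat D)$ to minimise
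\begin{equation}\label{eq:program}
\big\|\Pi\{g_iD(V_i)-H(V_i)\}_i\big\|_n^2
\end{equation}
over polynomials $H,D\in\cE(M)$ of degree at most $J$, subject to $D\ge1/2$ at every target observation. This is a convex quadratic programme in $O\{(\log n)^d\}$ variables. Estimate the corresponding entry of $\Gamma$ by the target-sample mean of $\widehat H/\widehat D$. Solving \eqref{eq:target} with these moments gives $\widehat\vartheta$.

\subsection{A semiparametric imputation model}

Let $W$ collect the coordinates of $O$ other than $V$ and the intercept. The \textbf{shift-and-tilt model} states that, in both populations,
\begin{equation}\label{eq:tilt}
\text{given }V=v,\quad W-Uv\ \text{ has law proportional to }\ \exp(r^\top Bv)\,\Lambda(dr),
\end{equation}
where the matrices $U,B$ and the probability law $\Lambda$ are unknown. Selection may now depend on all of $(Y,Z)$, and $Z$ needs no Gaussian component.

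Take $W=X$ and $v=(y,z)$, and suppress intercepts. Model~\eqref{eq:tilt} contains the following parent populations.
\begin{enumerate}
\item[(i)] \emph{Gaussian covariate.} Here $X\mid Z\sim N(\Xi Z,\Omega)$ and $Y=X^\top\beta_*+Z^\top\theta_*+e$, where $\beta_*\neq0$ and $e$ is independent of $(X,Z)$ with an arbitrary law. Take $Uv=\beta_*(y-z^\top\theta_*)/\|\beta_*\|^2$, so that $e=-\beta_*^\top(X-UV)$. Expanding the normal density at $Uv+r$ gives $Bv=-\Omega^{-1}(Uv-\Xi z)$.
\item[(ii)] \emph{Gaussian error.} Here $e\sim N(0,\sigma^2)$ instead, and $X-\Xi Z$ is independent of $Z$ with an arbitrary law. Take $Uv=\Xi z$ and $Bv=\beta_*(y-z^\top\theta_*-\beta_*^\top\Xi z)/\sigma^2$.
\item[(iii)] \emph{Linear inverse regression.} Here $B=0$. This is the normal imputation model of Zhao and Wang (2026) with an unspecified residual law.
\end{enumerate}
In cases (i) and (ii) the imputation functions are generally nonlinear. If $\Lambda$ is normal with covariance $\Omega$, then $U$ and $B$ enter only through $U+\Omega B$ and are not identified. We therefore do not try to estimate them consistently.

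Let $\kappa$ be the cumulant generating function of $\Lambda$. Define
\[
\mathcal L(t,v)=\E(e^{t^\top W}\mid V=v),\qquad
b(t,v)=\nabla_t\log\mathcal L(t,v)=Uv+\nabla\kappa(t+Bv).
\]
The conditional mean and covariance of $W$ are $b(0,v)$ and $\nabla_tb(0,v)$.

With $K$ and $\rho$ as in Section~\ref{sec:theory}, put $R_0=2K\sqrt d(\rho+1)$ and $\nu=\lfloor d/2\rfloor+1$. Let $\mathcal B$ consist of the functions $\tilde b(t,v)=\tilde Uv+\tilde a(t+\tilde Bv)$, where $\|\tilde U\|,\|\tilde B\|\le K$ and the derivatives of $\tilde a$ of orders $0,\ldots,\nu+1$ are bounded by $M$ on the ball of radius $2R_0$. Set $\psi(w,v;t,\tilde b)=e^{t^\top w}\{w-\tilde b(t,v)\}$ and
\[
\cD_n(\tilde b)=\sup_{\chi,\,t(\cdot)}\Big\|\frac1n\sum_{i:V_i\in A}\chi(V_i)\,(\psi,\nabla_t\psi)\{W_i,V_i;t(V_i),\tilde b\}\Big\|_\infty .
\]
The sum is over the source sample. The supremum is over $\chi$ in the unit ball of $C^\nu(A)$ and affine maps $t(\cdot)$ with $\sup_A\|t\|\le R_0$. Let $\hat b$ minimise $\cD_n$ over $\mathcal B$ to within $n^{-1/2}$. Impute the two conditional moments by $\hat b(0,v)$ and $\nabla_t\hat b(0,v)$, average over the target sample and solve \eqref{eq:target}. We call the result $\widehat\vartheta_{\rm ST}$.

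\subsection{Comparison with augmented transfer regression}

Table~\ref{tab:compare} contrasts the two settings. Given the observed $(Y,Z)$ values, the weighting, imputation and augmented methods of Zhao and Wang (2026) all estimate $\Cov_0(X,Y)$ by a linear function of the source values of $X$. So do balancing weights and series or kernel regression with tuning based on $(Y,Z)$. Programme~\eqref{eq:program} is nonlinear, because it uses $X$ to choose the denominator. Theorem~\ref{thm:linear} shows that this is necessary.

\begin{table}[ht]
\centering\small
\caption{Transfer regression with and without overlap.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Zhao and Wang (2026) & Ratio imputation & Shift and tilt\\
\midrule
Overlap & Required & Not required & Not required\\
Selection model & Parametric, or & None & None\\
Imputation model & parametric & Nonparametric & Semiparametric\\
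Rate & $n^{-1/2}$ & $n^{-1/2+o(1)}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical properties}\label{sec:theory}

Fix constants $K$ and $\rho>1$, and write $\rho A=[-\rho,\rho]^d$. We let $n,N\to\infty$, and all $O_p$ statements are uniform over the stated class.

\begin{assumption}[Supports and design]\label{as:design}
On $A$, the source density of $V$ is at least $1/K$ and $\E_1(\|O\|^4\mid V)\le K$. The target satisfies $P_0(V\in\rho A)=1$, and the eigenvalues of $\E_0\{(X^\top,Z^\top)^\top(X^\top,Z^\top)\}$ are at least $1/K$.
\end{assumption}

\begin{assumption}[Gaussian component, up to $\delta$]\label{as:gauss}
There is a law $Q$ satisfying \eqref{eq:gauss}, with $\Sigma\succeq I/K$ and $\E_Q\|O\|^2\le K$, such that for $s=0,1$ every entry of $\E_s(OO^\top\mid V)-\mu(V)$ is at most $\delta$ in absolute value, $P_s$-almost surely.
\end{assumption}

Let $\cP(\delta)$ be the class of pairs $(P_0,P_1)$ satisfying both assumptions. The exact model \eqref{eq:selection}--\eqref{eq:gauss} has $\delta=0$. A positive $\delta$ allows both an inexactly Gaussian component and a failure of sub-population shift. For a sequence $0\le\delta_n\to0$, put
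\[
\eps_n=\max(n^{-1/2},\delta_n),\qquad
\ell_n=\frac{\log(1/\eps_n)}{\log\log(1/\eps_n)},\qquad
G=\arccosh\rho=\log\big(\rho+\sqrt{\rho^2-1}\big).
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let $M$ exceed a constant depending only on $(K,\rho,p,q)$. For every $a>2G$, over $\cP(\delta_n)$,
\[
\|\widehat\vartheta-\vartheta_0\|=O_p\big(\eps_ne^{a\ell_n}+N^{-1/2}\big).
\]
\end{theorem}

The estimator does not use $\delta_n$, $\Sigma$, $a_0$ or $a_1$. The next result shows that the exponent is exact, for every fixed pair of marginal laws with the given geometry.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p=1$, and let $Z$ consist of the intercept and the coordinates of $V$ other than $Y$. Fix a source density for $V$ that is supported in $A$ and bounded away from zero there. Fix a target density under which $\|V\|_\infty$ has essential supremum $\rho$. If $K$ is large enough, then for every $a<2G$,
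\[
\liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup\ \Pr\big(|\widehat\beta-\beta_0|\ge\eps_ne^{a\ell_n}\big)\ge\tfrac12 .
\]
The supremum is over the members of $\cP(\delta_n)$ with these marginals, and the infimum is over all estimators, for any $N$.
\end{theorem}

For $\delta_n=0$ and $N\ge n$, Theorems~\ref{thm:upper} and \ref{thm:lower} give the minimax rate
\[
n^{-1/2}\exp\Big\{(G+o(1))\frac{\log n}{\log\log n}\Big\}.
\]
Root-$n$ estimation is thus impossible, but no power of $n$ is lost, however far the bounded target lies from the source. The noise variance does not enter $G$. When misspecification dominates, its cost is $\delta_n^{1-o(1)}$.

Selection may also depend on covariates that have no Gaussian component. The following version keeps the exponential factor in $Z$ of the density ratio model of Zhao and Wang (2026), and leaves the factor in $Y$ free.

\begin{corollary}\label{cor:tilt}
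Let $Z_2$ be a subvector of $Z$, disjoint from $V$, with $\|Z_2\|\le K$ under $Q$ and $\Var_Q(Z_2\mid V)\succeq I/K$ on $\rho A$. Let $dP_1=a_1(V)dQ$ and $dP_0=a_0(V)\exp(\eta_0^\top Z_2)dQ$, with $\eta_0$ unknown and $\|\eta_0\|\le K$. Suppose that Assumption~\ref{as:design} holds and that $Q$ is as in Assumption~\ref{as:gauss}. Then some estimator attains the rate of Theorem~\ref{thm:upper} with $\delta_n=0$.
\end{corollary}

We next consider linear estimators. These have the form $\omega_0+\sum_{i=1}^n\omega_iX_i$, where the weights are arbitrary functions of the outcomes in both samples and of their known distributions.

\begin{theorem}[Linear estimators]\label{thm:linear}
In the setting of Theorem~\ref{thm:lower}, let $d=1$, so that $V=Y$. If $K$ is large enough, there is $c>0$ such that, for all large $n$, every linear estimator of $\Cov_0(X,Y)$ has root mean squared error at least $c\,n^{-1/2+c}$ at some member of $\cP(0)$ with the given marginals.
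\end{theorem}

The proof of Theorem~\ref{thm:upper} estimates this covariance at the rate $n^{-1/2+o(1)}$ when $N\ge n$. The gap arises because a linear estimator must also work on the convex hull of the model, a principle used by Donoho (1994) and Cai and Low (2004). Here the convex hull contains ratios with many poles.

Finally, we turn to the semiparametric model.

\begin{assumption}[Shift and tilt]\label{as:tilt}
Model~\eqref{eq:tilt} holds with $\|U\|,\|B\|\le K$ and $\int e^{u\|r\|}\Lambda(dr)\le e^{K(1+u^2)}$ for all $u\ge0$. The source density of $V$ has $C^\nu(A)$ norm at most $K$.
\end{assumption}

In case (i), $\Lambda$ inherits Gaussian tails from $X$, so the error needs no moments. The same holds for $X$ in case (ii) when $p=1$ and $\beta_*\ne0$.

\begin{theorem}[Root-$n$ transfer without overlap]\label{thm:rootn}
Let $M$ exceed a constant depending only on $(K,\rho,p,q)$. Over all laws satisfying Assumptions~\ref{as:design} and \ref{as:tilt},
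\[
\|\widehat\vartheta_{\rm ST}-\vartheta_0\|=O_p(n^{-1/2}+N^{-1/2}).
\]
The two imputation functions are estimated at the rate $n^{-1/2}$ in the supremum norm on $\rho A$.
\end{theorem}

Theorem~\ref{thm:rootn} does not use analytic continuation. The difference between two candidates $b$ and $\tilde b$ satisfies a discrete wave equation, in which $v$ plays the part of time. Its value at a target point is therefore a sum of boundedly many source averages. This remains true when $B$ and $\tilde B$ are far apart, which is why non-identification does no harm.

\section{Conclusion and discussion}\label{sec:discussion}

Overlap is not necessary for transfer regression with completely missing covariates. A Gaussian component in the outcome identifies the target coefficients nonparametrically, at a minimax cost smaller than any power of $n$. If a Gaussian polygenic score acts additively on the outcome, the usual rate is available whatever the error distribution.

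These are statements about rates. The exponent in the loss decays only like $1/\log\log n$. The constants grow quickly with the distance between the supports relative to the noise level, so distant extrapolation from a moderate sample may be imprecise. Neither structural assumption can be checked on the target range, and Theorems~\ref{thm:upper} and \ref{thm:lower} quantify only small departures from the first.

Several problems remain open. We have not obtained limit distributions or treated targets with unbounded $V$. The criterion for $\widehat\vartheta_{\rm ST}$ is convex for fixed $\tilde B$, but it requires a search over that matrix. Generalised linear models need a further argument, since \eqref{eq:ratio} uses the polynomial form of the estimating equation.

\appendix
\section*{Appendix: Proofs}

Constants $C,c>0$ may change from line to line and do not depend on $n$, $N$ or the polynomial degrees. We write $f_k$ for the Taylor polynomial of $f$ of total degree $k$, and $T_k$ for the Chebyshev polynomial. We use three classical facts (Rivlin, 1990). If $f$ has degree at most $k$ and $|f|\le1$ on $[-1,1]$, then $|f'|\le k^2$ on $[-1,1]$ and $|f(x)|\le T_k(x)$ for $x\ge1$. Moreover, $\frac12e^{k\arccosh x}\le T_k(x)\le e^{k\arccosh x}$ for $x\geq1$.

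\subsection*{A1. Entire functions and proof of Theorem~\ref{thm:id}}

\begin{lemma}\label{lem:entire}
(i) If $f\in\cE(M)$, then $\sup_{\rho A}|f-f_k|\le(C/\sqrt k)^k$ for $k\ge1$, and $|f(z)|\le Ce^{C\|z\|^2}$ on $\mathbb C^d$. Conversely, an entire function with this growth that is real on $\R^d$ belongs to $\cE(C')$. In particular, $f_1f_2-f_3f_4\in\cE(C')$ whenever the four factors belong to $\cE(M)$.

(ii) If $Q$ is as in Assumption~\ref{as:gauss}, each entry of $\mu$ equals $H^*/D^*$, where $H^*,D^*\in\cE(M_0)$, $D^*>0$ on $\R^d$ and $D^*\ge1$ on $\rho A$. The constant $M_0$ depends only on $(K,\rho,p,q)$.
\end{lemma}

\begin{proof}
(i) There are at most $2^{dj}$ monomials of degree $j$. On the polydisc of radius $r$, the terms of degree $j$ therefore sum to at most $M(2^dMr/\sqrt j)^j$ in modulus. Summing over $j>k$ with $r=\rho$ gives the first bound. The second follows from $(x/\sqrt j)^j\le2^{-j}e^{2x^2}$. The converse is Cauchy's estimate on the polydisc of radius $|\alpha|^{1/2}$.

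(ii) Write $\xi=F\xi_V+\xi'$, with $\xi'$ independent of $\xi_V$, and absorb $\xi'$ into $O^\circ$. Then $O=O^\circ+F(V-V^\circ)$, where $V^\circ$ is the $V$-block of $O^\circ$. The bounds on $Q$ give $\|F\|\le C$, $\Sigma\preceq KI$ and $\E\|O^\circ\|^2\le K$. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. For a monomial $g$ of degree at most two, define
\[
H_g(z)=\E\big[g\{O^\circ+F(z-V^\circ)\}\,\phi_\Sigma(z-V^\circ)\big].
\]
On $\R^d$, $H_1$ is the density of $V$ and $H_g/H_1=\E_Q(g\mid V)$. For $z=x+iy$,
\[
|\phi_\Sigma(z-V^\circ)|\le\phi_\Sigma(x-V^\circ)e^{K\|y\|^2/2},
\qquad
|g|\le C(1+\|O^\circ\|^2+\|x-V^\circ\|^2+\|y\|^2).
\]
Since $(1+\|u\|^2)\phi_\Sigma(u)$ is bounded, $H_g$ is entire and $|H_g(z)|\le Ce^{C\|z\|^2}$. Markov's inequality gives $Q(\|V^\circ\|^2\le2K)\ge1/2$, so $H_1\ge c$ on $\rho A$. Take $H^*=H_g/c$ and $D^*=H_1/c$, and apply (i).
\end{proof}

Suppose that two parents give the same observed law, with ratios $H^*/D^*$ and $\tilde H^*/\tilde D^*$ for some entry. The source law of $V$ has a density, so $H^*\tilde D^*-\tilde H^*D^*$ vanishes on a set of positive Lebesgue measure. It is real analytic, and hence vanishes on $\R^d$. The two parents thus have the same $\mu$ and the same $\Gamma=\E_0\{\mu(V)\}$. This proves Theorem~\ref{thm:id}.

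\subsection*{A2. Proof of Theorem~\ref{thm:upper}}

Write $\eps=\eps_n$ and $L=\log(1/\eps)$. Fix an entry $g$, and take $M\ge M_0$.

\emph{Step 1: the criterion.} Put $e_i=g_i-\E_1(g\mid V_i)$. For any $H$ and $D$,
\begin{equation}\label{eq:decomp}
g_iD(V_i)-H(V_i)=\frac{H^*D-HD^*}{D^*}(V_i)+(\Delta_i+e_i)D(V_i),\qquad|\Delta_i|\le\delta_n .
\end{equation}
Given the $V_i$, the $e_i$ are independent and centred, with variance at most $K$. Since $|v^\alpha|\le1$ on $A$, we have $\E\|\Pi(e_iV_i^\alpha)_i\|_n^2\le K(J+1)^d/n$. The coefficient bounds defining $\cE(M)$ are summable. Expanding $D$ in monomials therefore gives
\[
\E\sup_{D\in\cE(M)}\|\Pi\{e_iD(V_i)\}_i\|_n\le C\{(J+1)^d/n\}^{1/2}\le C\eps L^d .
\]
The last inequality holds because $x\log^d(1/x)$ increases for small $x$ and $\eps\ge n^{-1/2}$.

By Lemma~\ref{lem:entire}, for large $n$ the pair $(H_J^*,D_J^*)$ is feasible and is within $1/n$ of $(H^*,D^*)$ on $\rho A$. Put $F=H^*\widehat D-\widehat HD^*$, which belongs to $\cE(C)$. Comparing \eqref{eq:program} at the two pairs and using \eqref{eq:decomp} gives
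\begin{equation}\label{eq:small}
\|\Pi(F/D^*)\|_n=O_p(\eps L^d).
\end{equation}

\emph{Step 2: the source box.} Fix $\gamma>0$ with $(2+\gamma)G<a$, and put $k=\lceil(2+\gamma)\ell_n\rceil$. For large $n$ we have $k\le J$. Also $\frac12k\log k\sim(1+\gamma/2)L$, so Lemma~\ref{lem:entire} gives $\sup_{\rho A}|F-F_k|\le\eps$. Since $\Pi F_k=F_k$ and $1\le D^*\le C$ on $A$,
\[
C^{-1}\|F_k\|_n^2-\eps\|F_k\|_n\le\langle F/D^*,F_k\rangle_n\le\|\Pi(F/D^*)\|_n\|F_k\|_n .
\]
By \eqref{eq:small}, $\|F_k\|_n=O_p(\eps L^d)$.

Partition $A$ into equal cubes of side $h\asymp k^{-2}$, with $h\le1/(2dk^2)$. By the Chernoff and union bounds, every cube contains at least $nh^d/(2K)$ source points with probability tending to one. By the derivative bound above, $|F_k|\ge\frac12\sup_A|F_k|$ on a cube that contains a maximiser. Hence $\sup_A|F_k|\le Ck^d\|F_k\|_n$ on this event.

\emph{Step 3: the target box.} For $v\in\rho A$, apply the Chebyshev bound to $x\mapsto F_k(xv/\rho)$ at $x=\rho$. This gives
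\[
\sup_{\rho A}|F|\le e^{Gk}\sup_A|F_k|+\eps=O_p(\eps L^{2d}e^{Gk})=O_p(\eps e^{a\ell_n}),
\]
because $\log L=o(\ell_n)$. At every target observation,
\[
|\widehat H/\widehat D-H^*/D^*|=|F|/(\widehat DD^*)\le2|F| .
\]
The function $\mu$ is bounded on $\rho A$, so its target-sample mean is within $O_p(N^{-1/2})$ of $\E_0\{\mu(V)\}$. The latter is within $\delta_n$ of $\Gamma$. Thus $\Gamma$ is estimated at the stated rate. By the eigenvalue condition, the solution of \eqref{eq:target} is a Lipschitz function of $\Gamma$ on a neighbourhood of fixed size. This proves the theorem.

\subsection*{A3. Proof of Theorem~\ref{thm:lower}}

Keep $\eps$ and $L$ as above. We may assume $a>0$. Choose $\gamma\in(0,\min\{1,\rho-1\})$ with $(2-\gamma)\arccosh(\rho-\gamma)>a$, and a coordinate $V_m$ with $P_0(|V_m|>\rho-\gamma)>0$. Let $e(V)$ be the residual from the target projection of $Y$ on $Z$. It is a fixed affine function and is nonzero almost everywhere. Let $k=2j+1$ be the largest odd integer not exceeding $(2-\gamma)\ell_n$, and put
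\[
f(v)=e(v)T_j(v_m)^2 .
\]
Then $\sup_A|f|\le C$ and
\begin{equation}\label{eq:gain}
\E_0\{e(V)f(V)\}\ge c\exp\{2j\arccosh(\rho-\gamma)\}.
\end{equation}

In the parent, let $V=V^\circ+\xi_V$ with independent $N(0,I_d)$ summands. Given $V=v$, the vector $2V^\circ$ has the law of $v+\sqrt2\zeta$, where $\zeta\sim N(0,I_d)$. Define the real polynomial $h(u)=\E f(2u+i\sqrt2\zeta')$, with $\zeta'$ an independent copy of $\zeta$. Every non-constant monomial in $\zeta+i\zeta'$ has mean zero, so
\[
\E\{h(V^\circ)\mid V=v\}=f(v).
\]
From $|f(z)|\le C^k(1+\|z\|)^k$ we obtain $|h(u)|\le\{C(\|u\|+\sqrt k)\}^k$.

Let $\bar h(u)=h(u)1(\|u\|\le C_0\sqrt L)$. Since $\frac12k\log L\le(1-\gamma/2)L$ and $k=o(L)$,
\[
\sup|\bar h|\le(C\sqrt L)^k=o(1/\eps).
\]
For $v\in\rho A$ and large $n$, we also have $\E\{h(V^\circ)^2\mid V=v\}\le(C\sqrt k)^{2k}\le\eps^{-2}$. If $C_0$ is large, then $Q(\|V^\circ\|>C_0\sqrt L\mid V=v)\le\eps^4$. By the Cauchy--Schwarz inequality, $\E\{\bar h(V^\circ)\mid V=v\}$ is within $\eps$ of $f(v)$ on $\rho A$.

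Let $X=\pm1$, with $(X,V^\circ)$ independent of $\xi_V$. Under the null hypothesis, $\E(X\mid V^\circ)=0$. Under the alternative, $\E(X\mid V^\circ)=\lambda\eps\bar h(V^\circ)$ for a small fixed $\lambda>0$. This is at most $1/2$ in modulus for large $n$. Both parents satisfy the conditions on $Q$ in Assumption~\ref{as:gauss}. Attach their conditional laws of $X$ given $V$ to the prescribed marginals. Since $\Var(X\mid V)\ge3/4$, Assumption~\ref{as:design} holds when $K$ is large.

Under the null hypothesis $\beta_0=0$. Under the alternative, $\beta_0$ equals $\E_0\{Xe(V)\}$ divided by the residual variance of $X$ given $Z$ in the linear projection, which is at most one. By \eqref{eq:gain}, $\beta_0\ge2\eps e^{a\ell_n}$ for large $n$. The target samples have the same law under both hypotheses.

On $A$, the alternative satisfies $|\E(X\mid V)|\le C\lambda\eps$. If $\eps=n^{-1/2}$, the Kullback--Leibler divergence between the source samples is therefore at most $C\lambda^2$. If instead $\eps=\delta_n$, replace the source law under the alternative by the null source law. For small $\lambda$ the pair still belongs to $\cP(\delta_n)$, and the divergence is zero.

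In either case Pinsker's inequality bounds the total variation distance by $C\lambda$. Any estimator thus errs by at least $\eps e^{a\ell_n}$ with probability at least $(1-C\lambda)/2$ under one of the two hypotheses. Let $n\to\infty$ and then $\lambda\to0$.

\subsection*{A4. Proof of Corollary~\ref{cor:tilt}}

A bounded variable has no nondegenerate independent Gaussian summand, so $Z_2$ is part of $O^\circ$. The proof of Lemma~\ref{lem:entire}(ii) therefore applies with the bounded factor $e^{\eta^\top Z_2}$ inside the expectation. For $\|\eta\|\le K$, the conditional mean of $g$ under the tilted parent is $H_\eta/D_\eta$, with $H_\eta,D_\eta\in\cE(C)$ and $D_\eta\ge1$ on $\rho A$ after a common normalisation.

For each $\eta$, solve \eqref{eq:program} with the $i$th residual multiplied by $e^{\eta^\top Z_{2i}}$. The conditional mean of that residual is $(H_\eta D-HD_\eta)/D_0$ evaluated at $V_i$. To bound its centred part, expand the exponential, $D$ and $H$ in power series. This gives a summable combination of the projected noise terms of Step~1 in A2, with $g$ replaced by $g$ or $1$ times a monomial in $Z_2$. The bound does not depend on $\eta$. Steps 1--3 then show that the fitted ratios have error $O_p(\eps_ne^{a\ell_n})$, uniformly over $\eta$ and the target observations.

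Let $\Phi(\eta)$ be the target-sample average of the tilted conditional mean of $Z_2$. Its derivative is an average of tilted conditional covariances, and is at least $e^{-2K^2}I/K$. The target-sample mean $\bar Z_2$ is within $O_p(N^{-1/2})$ of $\Phi(\eta_0)$. Choose $\widehat\eta$ on a grid of mesh $1/n$ in the ball to minimise the distance between $\bar Z_2$ and the fitted version of $\Phi$. Then $\|\widehat\eta-\eta_0\|=O_p(\eps_ne^{a\ell_n}+N^{-1/2})$. Finally, $H_\eta/D_\eta$ is Lipschitz in $\eta$, uniformly on $\rho A$. Averaging the ratios fitted at $\widehat\eta$ and concluding as in A2 proves the claim.

\subsection*{A5. Proof of Theorem~\ref{thm:linear}}

Let $Y^\circ=t\pm1$ with equal probabilities, and let $Y=Y^\circ+\xi$ with $\xi\sim N(0,1)$. Let $X=\pm1$ have conditional mean $\pm(Y^\circ-t)/2$ given $Y^\circ$, or let it be independent of $Y^\circ$ with mean $\pm1/2$. Then $m(y)=\E(X\mid Y=y)$ ranges over
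\[
\mathcal M=\big\{\pm\tfrac12,\ \pm\tfrac12\tanh(y-t):\ t_0\le t\le t_0+1\big\}.
\]
We fix $t_0$ below. With the prescribed marginals, all these laws belong to $\cP(0)$ when $K$ is large.

Suppose that a linear estimator has root mean squared error at most $r$ throughout $\mathcal M$. For any bounded function $m$, put
\[
\tau(m)=\E_0\{(Y-\E_0Y)m(Y)\},\qquad \mathcal R(m)=\sum_i\omega_im(Y_i)-\tau(m).
\]
The joint law of the weights and the $Y_i$ is the same for all members of $\mathcal M$. The mean squared error at $m\in\mathcal M$ equals
\[
\E\{\omega_0+\mathcal R(m)\}^2+\E\sum_i\omega_i^2\{1-m(Y_i)^2\}.
\]
Since $\mathcal M=-\mathcal M$, it follows that $\|\mathcal R(m)\|_{L^2}\le r$ on $\mathcal M$ and $\E\sum_i\omega_i^2\le4r^2/3$. Put $u=e^{2y}$ and $w=e^{2t}$. Then $(1+u/w)^{-1}=\frac12-\frac12\tanh(y-t)$, so $\mathcal R$ has $L^2$ norm at most $2r$ at this function.

Let $w_0=e^{2t_0}$, $k=2j+2$ and $w_i=w_0(1+i/k)$ for $1\le i\le k$. Let $l$ map $[e^{-2},e^2]$ affinely onto $[-1,1]$. Define
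\[
f(y)=\frac{\pi(u)}{\prod_{i=1}^k(1+u/w_i)},\qquad \pi(u)=(u-e^{2\E_0Y})\,T_j\{l(u)\}^2 .
\]
Then $\sup_A|f|\le C$, and $(y-\E_0Y)f(y)\ge0$ for all $y$. For some $\gamma>0$, the event on which $|l(u)|\ge1+\gamma$ and $|Y-\E_0Y|\ge\gamma$ has positive target probability. Hence
\[
\tau(f)\ge c\,T_j(1+\gamma)^2(1+e^{2\rho}/w_0)^{-k}.
\]
Fix $t_0$ so large that $\log(1+e^{2\rho}/w_0)\le\frac12\arccosh(1+\gamma)$. Then $\tau(f)\ge ce^{ck}$.

Since $\pi$ has degree $k-1$, partial fractions give
\[
f=\sum_{i=1}^k\frac{\alpha_i}{1+u/w_i},\qquad \alpha_i=\frac{\pi(-w_i)}{\prod_{i'\ne i}(1-w_i/w_{i'})} .
\]
The numerator of $\alpha_i$ is at most $C^k$ in modulus. The denominator is at least $(i-1)!(k-i)!/(2k)^{k-1}\ge(4e)^{-k}$ in modulus. Thus $\sum_i|\alpha_i|\le C_1^k$ for some $C_1>1$. By linearity of $\mathcal R$ and the Cauchy--Schwarz inequality,
\[
ce^{ck}\le\tau(f)\le\|\mathcal R(f)\|_{L^2}+\Big\|\sum_i\omega_if(Y_i)\Big\|_{L^2}\le r\,(2C_1^k+C\sqrt n).
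\]
Taking the largest even $k$ with $C_1^k\le\sqrt n$ gives $r\ge c\,n^{-1/2+c}$.

\subsection*{A6. Proof of Theorem~\ref{thm:rootn}}

\emph{Step 1: the criterion.} Assumption~\ref{as:tilt} bounds the moment generating function of $\Lambda$ and its derivatives on bounded sets. Jensen's inequality bounds that function away from zero. Hence the derivatives of $\kappa$, $\mathcal L$ and $1/\mathcal L$ of any fixed order are bounded on bounded sets, uniformly over the class. In particular, $b\in\mathcal B$ when $M$ is large.

Let $\cD$ be the population version of $\cD_n$. For $\tilde b\in\mathcal B$, put $\Delta=b-\tilde b$. Direct calculation gives
\begin{equation}\label{eq:moments}
\E(\psi\mid V=v)=\mathcal L\Delta,\qquad
\E(\nabla_t\psi\mid V=v)=\mathcal L(\nabla_t\Delta+\Delta b^\top),
\end{equation}
with both right-hand sides evaluated at $(t,v)$. Thus $\cD(b)=0$.

Each function averaged in $\cD_n$ is a sum of boundedly many terms
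\[
1_A(v)\,\tilde\chi(v)\,g(w)\,e^{t(v)^\top w},
\]
where $g$ is a monomial of degree at most two and $\tilde\chi$ lies in a fixed ball of $C^\nu(A)$. Such a term is Lipschitz in $(\tilde\chi,t)$ for the supremum norm. The Lipschitz factor is $C1_A(v)(1+\|w\|^3)e^{R_0\|w\|}$, which has a uniformly bounded second moment.

By Theorems 2.7.1 and 2.7.11 of van der Vaart and Wellner (1996), the $L^2(P_1)$ bracketing entropy of this class at radius $x$ is at most $Cx^{-d/\nu}$. Since $d/\nu<2$, the bracketing integral is finite. The maximal inequality in their Theorem 2.14.2 then gives $\E\sup_{\mathcal B}|\cD_n-\cD|\le Cn^{-1/2}$. Consequently
\begin{equation}\label{eq:Dsmall}
\cD(\hat b)=O_p(n^{-1/2}).
\end{equation}

\emph{Step 2: source averages.} Let $\chi_1$ have bounded $C^\nu(A)$ norm, and let $t(\cdot)$ be an admissible affine map. Write $p_1$ for the source density of $V$. The function $\chi_1(v)/[p_1(v)\mathcal L\{t(v),v\}]$ has bounded $C^\nu(A)$ norm, and so do its products with the coordinates of $b\{t(v),v\}$. Using these as test functions in \eqref{eq:moments} gives
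\begin{equation}\label{eq:weak}
\Big\|\int_A\chi_1(v)\,(\Delta,\nabla_t\Delta)\{t(v),v\}\,dv\Big\|_\infty\le C\cD(\tilde b).
\end{equation}

\emph{Step 3: propagation to the target.} Fix $v^*\in\rho A$ and $m=\lceil4(\rho+1)\rceil$. For $v_0\in A/2$, put $h=(v^*-v_0)/m$, so that $v_0+h\in3A/4$. For $t$ near zero,
\begin{equation}\label{eq:wave}
\begin{aligned}
\Delta(t,v^*)={}&\sum_{j=0}^{m-1}\Delta\{t+jBh+(m-1-j)\tilde Bh,\ v_0+h\}\\
&-\sum_{j=1}^{m-1}\Delta\{t+jBh+(m-j)\tilde Bh,\ v_0\}.
\end{aligned}
\end{equation}
This is an iterate of d'Alembert's parallelogram rule. To check it, write
\[
\Delta(t,v)=(U-\tilde U)v+\nabla\kappa(t+Bv)-\tilde a(t+\tilde Bv).
\]
The linear part satisfies \eqref{eq:wave} because $m(v_0+h)-(m-1)v_0=v^*$. For the part $\nabla\kappa$, term $j$ of the first sum cancels term $j+1$ of the second, which leaves $\nabla\kappa(t+Bv^*)$. For the part $\tilde a$, terms with the same $j$ cancel, which leaves $\tilde a(t+\tilde Bv^*)$. Differentiating in $t$ shows that $\nabla_t\Delta$ also satisfies \eqref{eq:wave}.

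Set $t=0$ and integrate \eqref{eq:wave} over $v_0$ against a fixed smooth probability density supported in $A/2$. In the first sum, change variables to $v=v_0+h$, so that $h=(v^*-v)/(m-1)$. Each of the $2m-1$ terms then has the form in \eqref{eq:weak}. Its weight $\chi_1$ has $C^\nu(A)$ norm bounded uniformly in $v^*$. Its map $t(\cdot)$ is affine, with norm at most $K\|v^*-v\|\le R_0$ on $A$. Therefore
\[
\sup_{v\in\rho A}\|(\Delta,\nabla_t\Delta)(0,v)\|_\infty\le C\cD(\tilde b)\qquad\text{for every }\tilde b\in\mathcal B .
\]
Taking $\tilde b=\hat b$ and using \eqref{eq:Dsmall} proves the claim about the imputation functions. These functions are bounded on $\rho A$, so the last part of Step~3 in A2 gives the rate for $\widehat\vartheta_{\rm ST}$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barton, N. H., Etheridge, A. M. and V\'eber, A. (2017). The infinitesimal model: definition, derivation, and implications. \emph{Theoretical Population Biology} 118, 50--73.

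Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35, 015011.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics} 32, 552--576.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \emph{Annals of Statistics} 36, 808--843.

Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. \emph{Conference on Learning Theory}.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics} 19, 297--331.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2025). Noise-induced randomization in regression discontinuity designs. \emph{Biometrika} 112.

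\emph{Extrapolation beyond overlap: Minimax risk and model sensitivity} (2026). Preprint, arXiv:2612.45279.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Lawley, D. N. (1943). A note on Karl Pearson's selection formulae. \emph{Proceedings of the Royal Society of Edinburgh A} 62, 28--30.

Levy, E. C. (1959). Complex-curve fitting. \emph{IRE Transactions on Automatic Control} 4, 37--43.

Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. \emph{Biometrika} 99, 211--222.

Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. \emph{Biostatistics} 10, 205--218.Rivlin, T. J. (1990). \emph{Chebyshev Polynomials}, 2nd edition. Wiley.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

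Zhang, K., Zhang, J., Huang, B., Sch\"olkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. \emph{Conference on Uncertainty in Artificial Intelligence}.

Zhao, H. and Deng, K. (2026). Doubly robust target inference for generalized linear regression with completely missing covariates. arXiv:2609.24086.

Zhao, H. and Wang, T. (2026). Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469.

\endgroup
\end{document}
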